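# The Price of Covering the Sample in Nonparametric Cointegrating Regression with a Heavy-Tailed Random Walk Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the sample a uniformly accurate regression estimate can cover, when the regressor is a random walk with smooth increments attracted to a stable law of index $\alpha\in(1,2)$. The regression function has a bounded second derivative. The disturbance is a linear process with subgaussian innovations, and may be endogenous. Our lower bounds also require it to have an independent Gaussian component with positive spectral density. There are three results. First, if the regressor has scale $d_n$ and at most $k_n=o(n)$ observations may be left out of the domain, then uniform consistency in the minimax sense is possible exactly when $r_n=(d_n^2\log^2n/(nk_n))^{1/5}\to0$, and $r_n$ is then the minimax rate. Second, we find the order of the number of intervals that such a domain must have. It is $(n/k_n)^{(2-\alpha)/(2\alpha-2)}$ when $d_n\asymp n^{1/\alpha}$. Third, the limiting local time is almost surely positive throughout the interior of its support if and only if the stable limit has jumps of both signs.

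## 1 Introduction

An integrated regressor spends very unequal amounts of time in different parts of its range. A regression function cannot be estimated well in the parts that are hardly visited, so a theory of uniform convergence has to give up some of the sample. When the limit process is a Brownian motion, it is enough to trim the two ends of the range. When the increments have heavy tails, thinly sampled regions occur inside the range and at every scale.

We study this problem in the model
$$y_t=m_0(x_t)+u_t,\qquad t=1,\dots,n. \tag{1.1}$$
Chan and Wang (2014), Wang and Chan (2014) and Gao, Kanaya, Li and Tjøstheim (2015) obtained uniform rates for kernel estimators on deterministic intervals. Duffy (2015) allowed endogeneity, and used random domains that omit an arbitrarily small fixed fraction of the data. In the Brownian case he showed, by Ray's (1963) theorem, that a single interval will serve. Three questions remain. How fast can the omitted fraction vanish, and at what cost in accuracy? How many intervals are needed when the tails are heavy? And does Ray's theorem survive in that case?

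We answer these for random walks attracted to a stable law of index $\alpha\in(1,2)$, under the assumptions of Section 2.1. Suppose, for example, that $x_n$ has order $n^{2/3}$, so that $\alpha=3/2$. Then no uniformly consistent procedure omits only $O(n^{1/3}\log^2n)$ observations. If $k=o(n)$ observations may be omitted, with $k$ of larger order than this, the best uniform rate is $(n^{1/3}\log^2n/k)^{1/5}$. The domain must then consist of at least a constant times $(n/k)^{1/2}$ intervals, even if only consistency is wanted. The lower bounds apply to every estimator and every data-dependent domain. The local linear estimator attains both at once.

We know of no earlier result on this trade-off. The dependence of uniform risk on the local density of a design is well understood (Stone, 1982; Gaïffas, 2009). The task here is to find out how many observations lie where the design is thin, and how they are arranged. Rarely visited sites have been studied for the simple random walk (Major, 1988). Our counts use the last-visit decomposition of Dvoretzky and Erdős (1951), through estimates related to those of Port and Stone (1967) and Belkin (1970).

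The version of Ray's theorem also appears to be new. Whether covering a set forces the local time to be positive on it has been asked for diffusions on fractals (Croydon, 2015), and settled for the continuum random tree (Andriopoulos, Croydon, Margarint and Ménard, 2024). Our proof combines a Hellinger-type supermartingale with a local modification of the path. The latter is in the spirit of the finite energy arguments of percolation (Burton and Keane, 1989).

**Notation.** The letters $c,C$ denote positive constants whose values may change. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Weak convergence is denoted by $\rightsquigarrow$, and "w.p.a.1" means with probability approaching one. Under $\mathbb P_y$ the process under discussion starts at $y$. Finally, $N_j(I):=\#\{1\le t\le j: x_t\in I\}$.

## 2 Discussion of results

### 2.1 Model and assumptions

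**Assumption 1.**

(i) $\{(\epsilon_t,\eta_t)\}_{t\in\mathbb Z}$ is i.i.d., and $x_t=\sum_{s=1}^t\epsilon_s$. For some $\{d_n\}$, $x_n/d_n$ converges weakly to a nondegenerate strictly stable law of index $\alpha\in(1,2)$. Some power of the characteristic function of $\epsilon_0$ is integrable.

(ii) $u_t=\sum_{j\ge0}\theta_j\eta_{t-j}$, with $\Theta:=\sum_j|\theta_j|\in(0,\infty)$. For some $\sigma$, $\mathbb Ee^{s\eta_0}\le e^{\sigma^2s^2/2}$ for all real $s$.

(iii) $m_0\in\mathcal M:=\{m\in C^2(\mathbb R):\sup|m''|\le1\}$.

This is maintained throughout. The next condition is used only for the lower bounds.

**Assumption 2.** $\eta_t=\eta_t'+\eta_t''$, where $\{\eta_t''\}$ is i.i.d., centred, nondegenerate Gaussian, and independent of $\{(\epsilon_t,\eta_t')\}$. Moreover, $\sum_j\theta_je^{\mathrm ij\omega}\ne0$ for all real $\omega$.

*Remark 2.1.* Part (i) is the infinite variance random walk case of Duffy's (2015) Assumption 1. We do not treat his serially dependent increments. Part (ii) asks more than he does of the tails of $\eta_0$, and less of $\{\theta_j\}$. It places no restriction on the dependence between $\epsilon_t$ and $\eta_t$.

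### 2.2 Limiting behaviour of the regressor

Put
$$e_n:=n/d_n,\qquad b_n:=n/e_n^2=d_n^2/n .$$
The sequences $d_n$, $e_n$ and $b_n$ vary regularly, with indices $1/\alpha$, $1-1/\alpha$ and $2/\alpha-1$. We may take $d_n$ and $e_n$ to be increasing with $d_1=e_1=1$, and we set $d_0=e_0=1$.

Let $X$ be the limiting stable Lévy process. It has a jointly continuous local time $\mathcal L_t(z)$. On bounded time sets, this is Hölder in $z$ of every order below $(\alpha-1)/2$ (Boylan, 1964; Barlow, 1988). Write $\mathcal L:=\mathcal L_1$. Almost surely $\mathcal L(0)>0$, and hence, by time reversal, $\mathcal L(X_1)>0$.

We use the following uniform law (Duffy, 2016, Theorem 3.1; Duffy, 2015, Proposition 2.1). If $f$ is Lipschitz with compact support, and $h_n\in[e_n^{-1/2},1]$, then
$$\frac1{e_nh_n}\sum_{t=1}^nf\Big(\frac{x_t-d_nz}{h_n}\Big)\rightsquigarrow\mathcal L(z)\int f \tag{2.1}$$
locally uniformly in $z$. This holds jointly with the convergence of $x_{\lfloor n\cdot\rfloor}/d_n$ to $X$ in the Skorokhod $J_1$ topology.

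Let $K(z):=(1-|z|)_+$, and let $\widehat{\mathcal L}_n(z)$ be the left side of (2.1) with $f=K$ and $h_n=1$. Duffy's domains are
$$A_n^\gamma:=\{x:\widehat{\mathcal L}_n(x/d_n)\ge\gamma\}.$$

### 2.3 Coverage, accuracy and fragmentation

A *procedure* is a measurable rule that maps the sample to a function $\hat m$ and a finite union of intervals $\hat A$. Single points count as intervals. It *succeeds* with parameters $(k,J,r)$ if
$$\#\{t\le n:x_t\notin\hat A\}\le k,\qquad \hat A\text{ has at most }J\text{ components},\qquad\sup_{x\in\hat A}|\hat m(x)-m_0(x)|\le r.$$
Let $\Pi_n(k,J,r)$ be the supremum over procedures of the infimum over $m_0\in\mathcal M$ of the probability of success.

Let $\tau(\lambda):=\min\{j\ge1:e_j\ge\lambda\}$. This is the time scale on which the walk makes $\lambda$ visits to a unit interval. It varies regularly in $\lambda$, and $e_{\tau(\lambda)}\sim\lambda$. Given $k_n$, define
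$$\lambda_n:=\Big(\frac{k_n}{b_n}\Big)^{1/2},\qquad r_n:=\Big(\frac{\log n}{\lambda_n}\Big)^{2/5}=\Big(\frac{d_n^2\log^2n}{nk_n}\Big)^{1/5},\qquad J_n:=\frac{k_n}{\tau(\lambda_n)}.$$

**Theorem 2.1.** *Suppose $b_n\log^2n\le k_n=o(n)$. Then:*

(i) $\displaystyle\lim_{C\to\infty}\liminf_{n\to\infty}\Pi_n(k_n,CJ_n,Cr_n)=1$. *This is achieved by the local linear estimator with kernel $K$ and bandwidth $r_n^{1/2}$, on a domain that depends only on the regressors.*

*If Assumption 2 also holds, there is a $c>0$ such that*

(ii) $\displaystyle\limsup_{n\to\infty}\Pi_n(k_n,\infty,cr_n)\le1-c$;

(iii) $\displaystyle\limsup_{n\to\infty}\Pi_n(k_n,cJ_n,c)\le1-c$.

**Corollary 2.1.** *Let Assumption 2 hold, and let $k_n=o(n)$. Then $\Pi_n(k_n,\infty,r)\to1$ for every $r>0$ if and only if $k_n/(b_n\log^2n)\to\infty$.*

Sufficiency follows from (i). For necessity, apply (ii) to the budget $Cb_n\log^2n$, for which $r_n$ is constant, and use the monotonicity of $\Pi_n$ in $k$. The theorem is proved in Sections 4 and 5.

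*Remark 2.2.* The exponents arise as follows. An observation has at most $\lambda$ neighbours within unit distance only if the walk rarely returns to it, both forwards and backwards in time. These two events are independent, and each has probability of order $\lambda/e_n$. So there are about $b_n\lambda^2$ such observations, and a budget of $k_n$ removes those with $\lambda\lesssim\lambda_n$. They come in clusters of size $\tau(\lambda_n)$, and each cluster cuts the domain.

*Remark 2.3.* Duffy (2015, Theorem 2.2 and Remark 2.12) gives a bound that deteriorates by the factor $\gamma_n^{-1}$ when the signal threshold $\gamma_n$ tends to zero. He does not quantify the coverage gained. In Theorem 2.1 the relevant threshold is $\gamma_n=\lambda_n/e_n$. The omitted fraction is $\gamma_n^2$, and the optimal rate is $\gamma_n^{-2/5}(\log n/e_n)^{2/5}$. Endogeneity costs no logarithmic factor.

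*Remark 2.4.* We have $J_n\sim b_n/b_{\tau(\lambda_n)}\to\infty$. Thus, under Assumption 2, no bounded number of intervals can support a uniformly consistent estimate while omitting $o(n)$ observations. If $d_n\asymp n^{1/\alpha}$, then $J_n\asymp(n/k_n)^{(2-\alpha)/(2\alpha-2)}$. The proof of (i) also applies when $\alpha=2$. With finite variance, $b_n\asymp J_n\asymp1$, so any $k_n\gg\log^2n$ suffices for consistency. The polynomial loss of data and the fragmentation are therefore both due to the heavy tails.

### 2.4 The support of the local time

Let $\mathcal R_t$ be the closure of $\{X_s:s\le t\}$. Almost surely, $\mathcal R_1$ is the support of $\mathcal L$.

**Theorem 2.2.** *Let $X$ be strictly stable of index $\alpha\in(1,2)$. Then*
$$\{z:\mathcal L(z)>0\}=\operatorname{int}\mathcal R_1\quad\text{almost surely}$$
*if and only if $X$ has jumps of both signs.*

This identifies what the domains $A_n^\gamma$ leave out. Let $D_n(\varepsilon,\gamma)$ be the event that, for every $x\notin A_n^\gamma$, the interval $[x-\varepsilon d_n,x+\varepsilon d_n]$ has a subinterval of length $\gamma d_n$ containing no observation.

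**Corollary 2.2.** *We have $\lim_{\gamma\downarrow0}\liminf_{n\to\infty}\mathbb PD_n(\varepsilon,\gamma)=1$ for every $\varepsilon>0$ if and only if $X$ has jumps of both signs.*

*Remark 2.5.* With jumps of both signs, the signal is thus of full order $e_n$ except near gaps in the sample whose length is of order $d_n$. This is the heavy-tailed counterpart of Duffy's (2015) Proposition 2.3, in which the only such gaps are the two half-lines outside the range. With jumps of one sign, the signal can collapse far from any gap of that size.

Both results are proved in Section 6.

## 3 Preliminaries

The local limit theorem for densities (Ibragimov and Linnik, 1971, Theorem 4.3.1) applies under Assumption 1, and the limiting density is positive everywhere. So there is a $t_0$ such that, for $t\ge t_0$, $x_t$ has a density $f_t$ with
$$f_t\lesssim1/d_t\ \text{ on }\mathbb R,\qquad f_t\gtrsim1/d_t\ \text{ on }[-4d_t,4d_t]. \tag{3.1}$$
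In particular, $\mathbb P\{x_t\in I\}\lesssim|I|/d_t$ for all $t\ge0$ and all intervals with $|I|\ge1$. By Karamata's theorem,
$$\sum_{i\le j}\frac1{d_i}\lesssim e_j,\qquad\sum_{i\le j}\frac1{e_i}\lesssim d_j,\qquad\sum_{i>j}\frac1{ie_i}\lesssim\frac1{e_j},\qquad\sum_{i\le j}\frac1{e_i^2}\lesssim b_j. \tag{3.2}$$
Only the last of these needs $\alpha<2$. The lemmas below apply equally to $\{-x_t\}$, and so to the walk run backwards from any observation. Their constants do not depend on $h$, $M$, $\tau$, $j$ or $n$.

**Lemma 3.1.**

(i) *For $h\in(0,1]$ and integers $M\ge1$, $j\ge0$,*
$$\mathbb P\{N_j[-h,h]<M\}\lesssim M/(he_j).$$

(ii) *Fix $a\in(0,1]$ and put $\rho=ad_\tau$. For $\tau\ge2t_0$, $j\ge0$ and $|y|\le\rho$,*
$$\mathbb P_y\{|x_t|>\rho\text{ for all }t\in[\tau,j]\}\lesssim e_\tau/e_j.$$

*Proof.* (i) Consider the times $t\le j$ at which $x_t\in[0,h]$. For all but the last $M$ of them, at least $M$ of $x_{t+1},\dots,x_{t+j}$ lie within $h$ of $x_t$. Taking expectations,
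$$\mathbb P\{N_j[-h,h]<M\}\sum_{t=1}^j\mathbb P\{x_t\in[0,h]\}\le M.$$
By (3.1), the sum is at least $che_j$ for large $j$. For bounded $j$ the claim is trivial.

(ii) We may assume $j\ge\tau$. Let $I=[0,\rho]$, and let $q(w)$ be the $\mathbb P_w$-probability of avoiding $I$ during $[\tau,j]$. At most $2\tau$ times $t\le j$ have the property that $x_t\in I$ and $I$ is avoided during $[t+2\tau,t+\tau+j]$. Hence, by (3.1),
$$2\tau\ge\sum_{j/2\le t\le j}\int_If_t(v)\int f_\tau(w-v)q(w)\,dw\,dv\gtrsim e_j\int_{-\rho}^{2\rho}q .$$
For each $v\in[-\rho,0]$ we have $I+v\subset[-\rho,\rho]$, so the probability in (ii) is at most $q(y-v)$. Averaging over $v$ bounds it by $C\tau/(\rho e_j)\lesssim e_\tau/e_j$. ∎

**Lemma 3.2.** *There are $\ell\in(0,1]$ and $C_0$ such that:*

(i) $\mathbb P\{N_n[-\ell,\ell]=0\}\gtrsim1/e_n$;

(ii) *if $\tau\le n$ is large, $h\in(0,1]$ and $M\ge C_0(1+he_\tau)$, then $\mathbb P\{N_n[-h,h]<M\}\gtrsim e_\tau/e_n$.*

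*Proof.* Let $I=[-d_{2t_0},d_{2t_0}]$, $Q_j(y):=\mathbb P_y\{N_j(I)=0\}$ and $\bar Q_j:=\int_IQ_j$. We first show that
$$\sup_IQ_j\lesssim1/e_j\lesssim\bar Q_j. \tag{3.3}$$
The first bound follows from Lemma 3.1(ii).

For large $j$, the number of visits to $I$ during $[j,2j]$ has mean at least $ce_j$ and second moment at most $Ce_j^2$. So a visit occurs with probability at least $c$. Decomposing by the last such visit and using (3.1) gives $\sum_{i=0}^j\bar Q_i\gtrsim d_j$. Take $j=Rl$, with $R$ a large fixed integer. The terms with $i\le l$ total at most $Cd_l$, which is less than half of this lower bound. Since $\bar Q_i$ is nonincreasing, $Rl\,\bar Q_l\gtrsim d_{Rl}$. This proves (3.3).

(i) Put $p=2t_0$. By the Markov property at time $p$, (3.1) and (3.3), the probability is at least
$$\big(c-C\,\mathbb P\{N_p[-\ell,\ell]>0\}\big)/e_n.$$
The laws of $x_1,\dots,x_p$ have no atoms, so a small $\ell$ will do.

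(ii) For $\tau/2\le t\le\tau$, consider the event that $x_t\in I$, $N_t[-h,h]<M$, and $I$ is avoided during $(t,t+n]$. These events are disjoint, and each implies $N_n[-h,h]<M$. Also
$$\mathbb E\big[N_t[-h,h];\,x_t\in I\big]\lesssim\sum_{s=1}^t\frac{\mathbb P\{|x_s|\le h\}}{d_{t-s}}\lesssim\frac{1+he_\tau}{d_\tau}.$$
By Markov's inequality, (3.1) and (3.3), each event has probability at least $(c-C/C_0)/(d_\tau e_n)$. Choose $C_0$ large and sum over $t$. ∎

The next lemma shows that failing to fill a whole neighbourhood obeys the same bound as failing to return to it.

**Lemma 3.3.** *There are $a\in(0,1]$ and $c_1>0$ with the following property. Let $\tau$ be large, $h\in[e_\tau^{-1/2},1]$ and $\rho=ad_\tau$. Then, for all $j\ge0$,*
$$\mathbb P\{N_j(I)<c_1e_\tau h\text{ for some interval }I\subset[-3\rho,3\rho]\text{ of length }h/4\}\lesssim e_\tau/e_j .$$

*Proof.* Choose $a$ and $c$ so that $\inf_{|z|\le4a}\mathcal L(z)>c$ with probability above $1/2$. Apply (2.1) to a nonzero Lipschitz $f$ with $0\le f\le\mathbf 1_{(0,1/4)}$. For a suitable $c_1$ and all large $\tau$, there is then probability at least $1/2$ that $N_\tau(I)\ge c_1e_\tau h$ for every $I\subset[-4\rho,4\rho]$ of length $h/4$. This is uniform in $h$, because (2.1) holds along every admissible bandwidth sequence.

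Let $\sigma_0=0$, and let $\sigma_i$ be the first $t\ge\sigma_{i-1}+\tau$ with $|x_t|\le\rho$. Say that trial $i$ succeeds if the $\tau$ steps after $\sigma_{i-1}$ put at least $c_1e_\tau h$ points in every interval of length $h/4$ in $[-3\rho,3\rho]$. Each trial succeeds with conditional probability at least $1/2$. So the index $\nu$ of the first success has $\mathbb E\nu\le2$.

By Lemma 3.1(ii) and (3.2), the conditional mean of $(\sigma_i-\sigma_{i-1})\wedge j$, given the walk up to $\sigma_{i-1}$, is at most $Ce_\tau d_j$. The event $\{\nu\ge i\}$ is known at time $\sigma_{i-1}$. Therefore
$$\mathbb P\{\sigma_\nu>j\}\le\frac{\mathbb E(\sigma_\nu\wedge j)}{j}\lesssim\frac{e_\tau d_j}{j}=\frac{e_\tau}{e_j}\qquad(j\ge1).\qquad∎$$

## 4 Proof of the upper bound

In this section and the next, write $k=k_n$, $\lambda=\lambda_n$ and $h=r_n^{1/2}$. Thus
$$\lambda\ge\log n,\qquad\lambda^{-1/5}\le h\le1,\qquad\lambda h^5=\log n,\qquad\lambda=o(e_n).$$

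### 4.1 Controlling the covariance process

We need a bound that scales with the local number of observations, however small that is. Endogeneity can be removed by measuring positions from $x_n$ and reversing time.

Let $\mathcal F_n$ consist of the functions
$$y\mapsto K\Big(\frac{y-x}h\Big),\qquad y\mapsto K\Big(\frac{y-x}h\Big)\Big(\frac{y-x}h-z\Big),\qquad x\in\mathbb R,\ |z|\le1 .$$

**Lemma 4.1.** *There is a $C$ such that, w.p.a.1, for all $f\in\mathcal F_n$,*
$$\Big|\sum_{t=1}^nf(x_t)u_t\Big|^2\le C\Big(1+\sum_{t=1}^nf^2(x_t)\Big)\log n .$$

*Proof.* The class is invariant under translation, so we may replace $f(x_t)$ by $g_t:=f(x_t-x_n)$. Fix $f$, and put $G:=\sum_tg_t^2\le4n$.

The variable $g_t$ depends only on $\epsilon_{t+1},\dots,\epsilon_n$. For a fixed lag $j\ge0$, $\eta_{t-j}$ is therefore independent of the collection formed by $g_t$ and all $(g_{t'},\eta_{t'-j})$ with $t'>t$. Integrating out the terms $t=1,2,\dots,n$ in turn gives
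$$\mathbb E\exp\Big(s\sum_tg_t\eta_{t-j}-\tfrac12s^2\sigma^2G\Big)\le1\qquad(s\in\mathbb R).$$
Jensen's inequality, with weights $|\theta_j|/\Theta$, then yields
$$\mathbb E\exp\Big(s\sum_tg_tu_t-\tfrac12s^2\sigma^2\Theta^2G\Big)\le1 .$$
Apply Markov's inequality for each $s=\pm2^{-i}\log^{1/2}n$ with $0\le i\le\log_2n$. Then choose $|s|$ of order $(\log n/(1+G))^{1/2}$. This proves the bound for the given $f$, outside an event of probability $n^{-10}$.

Now take a union over a grid of mesh $n^{-3}$ in $\{|x|\le3n,\ |z|\le1\}$. Moving to the nearest grid point changes $f$ by $O(n^{-2})$ uniformly, and $\sum_t|u_t|=O_p(n)$. Finally, $\max_t|x_t|\le n$ w.p.a.1, and then every $g_t$ vanishes when $|x|>3n$. ∎

### 4.2 Proof of Theorem 2.1(i)

Fix $\delta\in(0,1)$. With $a,c_1$ from Lemma 3.3, put $\tau=\tau(\delta\lambda)$, $\rho=ad_\tau$ and $M=c_1e_\tau h$. Call an interval of length $h/4$ *deficient* if it contains fewer than $M$ observations. Call a block $[i\rho,(i+1)\rho]$ *good* if $[i\rho-1,(i+1)\rho+1]$ contains no deficient interval. Let $\hat A$ be the union of the good blocks.

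**Coverage and components.** Call $t$ *exposed* if $[x_t-3\rho,x_t+3\rho]$ contains a deficient interval. The walks run forwards and backwards from time $t$ are independent. If $t$ is exposed, the event of Lemma 3.3 occurs for both. So the expected number of exposed times is at most
$$C\sum_{t=1}^n\frac{e_\tau^2}{e_{t-1}e_{n-t}}\lesssim b_ne_\tau^2\lesssim\delta^2k .$$
With probability at least $1-C\delta^2$, at most $k$ times are exposed. Work on this event, with $n$ so large that $\rho\ge1$.

Every observation outside $\hat A$ is exposed, so at most $k$ are omitted. Every observation in the rightmost block of a component of $\hat A$ is also exposed. That block is good, so it holds at least $\lfloor\rho/h\rfloor M\gtrsim\tau$ observations. Hence there are at most $Ck/\tau\le C_\delta J_n$ components.

**Accuracy.** Let $x\in\hat A$, $z_t=(x_t-x)/h$ and $w_t=K(z_t)$. Put
$$W=\sum_tw_t,\qquad\bar z=W^{-1}\sum_tw_tz_t,\qquad V=\sum_tw_t(z_t-\bar z)^2.$$
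The local linear estimator is
$$\hat m(x)=\frac{\sum_tw_ty_t}{W}-\bar z\,\frac{\sum_tw_t(z_t-\bar z)y_t}{V}. \tag{4.1}$$
Each of $[-\frac12,-\frac14]$ and $[\frac14,\frac12]$ contains at least $M$ of the $z_t$, and one of them is at distance at least $\frac14$ from $\bar z$. So $W\ge M$ and $V\ge M/32$.

The estimator reproduces linear functions. After subtracting from $m_0$ its tangent at $x$, we may assume $|m_0|\le h^2/2$ and $|m_0'|\le h$ on $[x-h,x+h]$. A weighted least squares slope is a convex combination of difference quotients. The contribution of $m_0$ to (4.1) is thus at most $3h^2/2$ in absolute value.

Since $w_t^2\le w_t$, Lemma 4.1 bounds the contribution of $\{u_t\}$ by $C(\log n/M)^{1/2}\lesssim\delta^{-1/2}r_n$, simultaneously for all $x\in\hat A$. None of the events used depends on $m_0$. Letting $\delta\downarrow0$ completes the proof. ∎

## 5 Proofs of the lower bounds

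Here $\tau=\tau(\Lambda\lambda)$, where $\Lambda\ge1$ is a constant to be chosen. Thus $\tau\to\infty$, $\tau=o(n)$ and $b_ne_\tau^2\ge\Lambda^2k$. Each proof first finds a property of the design that holds with probability bounded away from zero. It then bounds the probability of success under a prior on $\mathcal M$, independent of $\{(x_t,u_t)\}$.

### 5.1 Proof of Theorem 2.1(ii)

**The design.** Put $M=\lceil C_0(1+he_\tau)\rceil\asymp he_\tau$. Call $t\le n/2$ *sparse* if fewer than $M$ earlier observations, and fewer than $M$ later ones, lie within $h$ of $x_t$. Let $S$ be the number of sparse times. By independence and Lemmas 3.1(i) and 3.2(ii),
$$\mathbb ES\asymp b_ne_\tau^2.$$

Suppose $s<t$ are both sparse. Consider four walks: backwards from $s$, forwards from $t$, forwards from $s$, and backwards from $t$. Run the last two for only $\lfloor(t-s)/2\rfloor$ steps. The four use disjoint increments, and each returns fewer than $M$ times to within $h$ of its starting point. By Lemma 3.1(i) and (3.2),
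$$\mathbb ES^2\lesssim\mathbb ES+\sum_{s<t\le n/2}\frac{e_\tau^4}{e_s\,e_{t-s}^2\,e_n}\lesssim(b_ne_\tau^2)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P\{S\ge\mathbb ES/2\}\ge c$. These constants do not depend on $\Lambda$. So we can fix $\Lambda$ such that $\mathbb P\{S\ge6k\}\ge c$ for large $n$.

**The prior.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,2)$, and equal to one on $[0,1]$. Put $\varphi_i(x)=\varphi(4x/h-i)$ and $I_i=[ih/4,(i+1)h/4)$. Draw a residue class $\mathcal C$ modulo 3 uniformly at random. Draw independent $\xi_i$ uniformly from $[-1,1]$, and set
$$m_0=c_0h^2\sum_{i\in\mathcal C}\xi_i\varphi_i .$$
The supports are disjoint, and $m_0\in\mathcal M$ for a small $c_0$.

Call $i\in\mathcal C$ sparse if $I_i$ contains a sparse observation. The support of $\varphi_i$ then holds fewer than $2M$ observations. With probability at least $c/3$, the cells $I_i$, $i\in\mathcal C$, contain at least $2k$ sparse observations. On this event, any domain omitting at most $k$ observations meets at least $k/(2M)\gtrsim b_n$ sparse cells.

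**The posterior.** By Assumption 2, the Gaussian part of $(u_1,\dots,u_n)$ has covariance at least $\varsigma^2I$, for a fixed $\varsigma>0$. So we may write $u_t=u_t^\circ+\varsigma Z_t$, where the $Z_t$ are i.i.d. standard normal and independent of $\{(x_t,u_t^\circ)\}$. Reveal $\{u_t^\circ\}$ and $\mathcal C$ together with the sample.

The $\xi_i$ are then independent under the posterior. Put $g_t=c_0h^2\varphi_i(x_t)$. The log posterior density of $\xi_i$ has derivative
$$\varsigma^{-2}(\xi_i-\xi)\sum_tg_t^2+\varsigma^{-1}\sum_tg_tZ_t$$
at $\xi\in[-1,1]$; this is a function of the revealed data. For sparse $i$, $\sum_tg_t^2\lesssim h^4M\lesssim\log n$. By a Gaussian union bound, w.p.a.1 these derivatives are at most $C_1\log n$ in absolute value, for every sparse $i$.

Let $\beta\le1/4$. A subinterval of $[-1,1]$ of length at most $2\beta$ can be shifted by $2\beta$, in one direction or the other, without leaving $[-1,1]$. The shift multiplies its posterior mass by at least $n^{-2\beta C_1}$. Its mass is therefore at most $(1+n^{-2\beta C_1})^{-1}$.

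An error of at most $\beta c_0h^2$ on $\hat A$ confines $\xi_i$ to such a subinterval, determined by the data, for each sparse cell that $\hat A$ meets. On the events above, the posterior probability of success is thus at most
$$(1+n^{-2\beta C_1})^{-cb_n}.$$
This tends to zero if $2\beta C_1<2/\alpha-1$. Since $h^2=r_n$, part (ii) follows. ∎

### 5.2 Proof of Theorem 2.1(iii)

We shall find many disjoint intervals, each containing both a hole and at least $\tau$ observations.

Let $D=d_{R\tau}$, with $R$ a large fixed integer. With $\ell$ from Lemma 3.2, call $t\le n/2$ *marked* if no other observation is within $\ell$ of $x_t$, and $|x_{t+s}-x_t|\le D$ for $1\le s\le\tau$. Let $S$ now be the number of marked times.

**First moment.** Let $T$ be the first $t\ge1$ with $|x_t|\le\ell$, and $U$ the first with $|x_t|>D$. For $|y|\ge D$, let $\tau_y$ be the least integer with $ad_{\tau_y}\ge|y|$. Lemma 3.3, applied with $\tau_y$ and $h=\ell$, gives
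$$\mathbb P_y\{T>n/2\}\lesssim\frac{e_{\tau_y}}{e_n}\lesssim\frac{|y|}D\,\frac{e_{R\tau}}{e_n}. \tag{5.1}$$
The second bound holds because $e_j/d_j$ varies regularly with negative index.

Let $F(y)=(1+y^2/D^2)^{1/2}-1$. Assumption 1 implies that $\mathbb E\epsilon_0=0$ and that $|\epsilon_0|$ has a regularly varying tail of index $-\alpha$. Hence, for all $y$,
$$\mathbb EF(y+\epsilon_0)-F(y)\lesssim\mathbb E\min\Big(\frac{\epsilon_0^2}{D^2},\frac{|\epsilon_0|}D\Big)\lesssim\frac1{R\tau}.$$
Lemma 3.1(i) gives $\mathbb E(T\wedge\tau)\lesssim d_\tau$. By optional stopping, $\mathbb EF(x_{U\wedge T\wedge\tau})\lesssim d_\tau/(R\tau)$. Since $F(y)\ge|y|/(3D)$ for $|y|\ge D$, the Markov property at $U$ and (5.1) yield
$$\mathbb P\{U\le\tau,\ T>n\}\lesssim\frac{e_{R\tau}}{e_n}\,\frac{d_\tau}{R\tau}=\frac{d_\tau}{d_{R\tau}}\,\frac1{e_n}.$$
Fix $R$ so that this is at most half the lower bound in Lemma 3.2(i). Then $\mathbb P\{U>\tau,\ T>n\}\gtrsim1/e_n$. Applying Lemma 3.2(i) to the backward walk, we obtain $\mathbb ES\gtrsim b_n$.

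**Pairs.** The four-walk argument of Section 5.1, with $M=1$ and $\ell$ in place of $h$, gives $\mathbb ES^2\lesssim b_n^2$.

Let $S'$ count the ordered pairs $(s,t)$ of marked times with $|x_s-x_t|\le D$, including those with $s=t$. For $t-s=j>0$, divide the intervening increments into three nearly equal parts. Apply Lemma 3.1(i) to the first part, and to the reversal of the last. Given those two parts, the middle one satisfies the constraint $|x_s-x_t|\le D$ with probability at most $C\min(1,D/d_j)$. Including the walks before $s$ and after $t$, we get from (3.2)
$$\mathbb ES'\lesssim b_n+b_n\sum_{j\ge1}\frac1{e_j^2}\min\Big(1,\frac D{d_j}\Big)\lesssim b_nb_\tau .$$

By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $S\ge cb_n$ and $S'\le Cb_nb_\tau$. By Cauchy–Schwarz, the marked observations then occupy at least $S^2/S'$ of the blocks $[iD,(i+1)D)$. Take one marked observation from every fourth occupied block. This gives
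$$\nu\ge c_2b_n/b_\tau$$
disjoint intervals $[x_t-D,x_t+D]$. Each contains at least $\tau$ observations, and also the empty interval $(x_t,x_t+\ell)$.

The constant $c_2$ does not depend on $\Lambda$. Since $\tau b_n/b_\tau\ge\Lambda^2k$, we can fix $\Lambda$ so that $\nu\tau\ge4k$. By regular variation, $\nu\gtrsim J_n$.

**Conclusion.** Suppose $\hat A$ omits at most $k$ observations and has at most $\nu/8$ components. At most $\nu/4$ of our intervals are disjoint from $\hat A$. At most $\nu/4$ contain an endpoint of a component. So at least one lies inside $\hat A$. It follows that $\hat A$ contains a cell $[i\ell/3,(i+1)\ell/3]$ with no observation in it.

Take the prior $m_0(x)=c_0\sum_i\xi_i\chi(3x/\ell-i)$. Here the $\xi_i$ are independent random signs, $\chi$ is smooth and supported in $(0,1)$ with $\chi(\frac12)=1$, and $c_0$ is small enough that $m_0\in\mathcal M$. Given the sample, the sign attached to an empty cell is still uniform. With conditional probability at least $1/2$, the error at the centre of that cell is at least $c_0$. ∎

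## 6 Proofs of the results on the support

Suppose until Section 6.3 that $X$ has jumps of both signs. We use two known formulae.

The first is Tanaka's formula (Tsukada, 2019). There are $\kappa_+,\kappa_->0$ such that, with $\phi(y)=\kappa_{\operatorname{sgn}y}|y|^{\alpha-1}$, for each $z$,
$$\phi(X_t-z)-\mathcal L_t(z)\quad\text{is a martingale.} \tag{6.1}$$

The second is due to Rogozin (1972). Let $p=\mathbb P\{X_1>0\}$, so that $\alpha p$ and $\alpha(1-p)$ lie in $(0,1)$. For $X$ started at $x\in(l,r)$, the position on first leaving $(l,r)$ has a density. At $w>r$ this density is
$$H_{l,r}(x,w)=\frac{\sin\pi\alpha p}{\pi}\Big(\frac{r-x}{w-r}\Big)^{\alpha p}\Big(\frac{x-l}{w-l}\Big)^{\alpha(1-p)}\frac1{w-x}. \tag{6.2}$$
The formula for $w<l$ follows by reflection.

Fix a compact interval $I$ and a number $s>0$. Define the finite stopping time
$$\zeta:=\inf\Big\{t:\int_0^t\mathbf 1\{X_v\notin I\}\,dv>s\Big\}.$$
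For a closed dyadic interval $B$, let $B^*$ be the open interval with the same centre and radius $\Gamma|B|$. The constant $\Gamma\ge4$ is chosen below. We consider only those $B$ with $\overline{B^*}\subset I$.

A *visit* to $B$ begins when $X$ enters $B$, and ends when it next leaves $B^*$. The following visit begins at the next entrance to $B$. Let $N(B)$ be the number of visits begun by time $\zeta$. The integral defining $\zeta$ is constant during a visit, so these visits all end by time $\zeta$.

We show that a zero of the local time forces $N(B)$ to be bounded at infinitely many scales. We then show that this is incompatible with $I$ being covered.

### 6.1 Counting visits near a zero

**Lemma 6.1.** *If $\Gamma$ is large enough, there is an integer $N_0$ with the following property. Almost surely, every $z_0\in\operatorname{int}I$ with $\mathcal L_\zeta(z_0)=0$ belongs to infinitely many $B$ with $N(B)\le N_0$.*

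*Proof.* Fix $z\in I$ and an integer $q\ge1$. Put $\mu=2^{-q(\alpha-1)}$ and
$$Y_t:=\big(\mu+\phi(X_t-z)\big)\exp\big(-\mathcal L_t(z)/\mu\big).$$
The measure $d\mathcal L_t(z)$ is carried by $\{t:X_t=z\}$. So (6.1) and integration by parts show that $Y$ is a positive local martingale, and hence a supermartingale.

Let $\sigma_0=0$. Let $\sigma_i$ be the smaller of $\zeta$ and the first time after $\sigma_{i-1}$ at which $|\log(Y_t/Y_{\sigma_{i-1}})|\ge1$. Put $\Delta_i=\log(Y_{\sigma_i}/Y_{\sigma_{i-1}})$. Only finitely many $\Delta_i$ are nonzero, and all of these but the last have $|\Delta_i|\ge1$.

By optional stopping, each $e^{\Delta_i}$ has conditional mean at most one. Therefore
$$\mathbb E\Big[\Big(\frac{Y_\zeta}{Y_0}\Big)^{1/2}\prod_i\cosh\frac{\Delta_i}2\Big]=\mathbb E\prod_i\frac{1+e^{\Delta_i}}2\le1 .$$
On $\{\mathcal L_\zeta(z)\le\mu\}$ we have $Y_\zeta/Y_0\gtrsim\mu$. Also $\cosh(v/2)\ge e^{c|v|}$ for $|v|\ge1$. Hence, for any $A>0$,
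$$\mathbb P\Big\{\mathcal L_\zeta(z)\le\mu,\ \sum_i|\Delta_i|>Aq\Big\}\lesssim\mu^{-1/2}e^{-cAq}. \tag{6.3}$$
Choose $A$ so that these probabilities are summable over $q$ and $z\in I\cap2^{-4q}\mathbb Z$. Almost surely, for all large $q$, none of these events occurs.

Now let $z_0$ be a zero, and let $z$ be a nearest grid point. Hölder continuity of order $(\alpha-1)/3$ gives $\mathcal L_\zeta(z)\le\mu$ for large $q$. So $\sum_i|\Delta_i|\le Aq$.

Let $B_j\ni z_0$ have length $2^{-j}$, for $j_0\le j\le q$. Here $j_0$ is large enough that $\overline{B_j^*}\subset I$. When $X_t\in B_j$, we have $|X_t-z|\le2^{1-j}$, and so
$$\log Y_t\le v_j:=C_2-j(\alpha-1)\log2,$$
where $C_2$ depends only on $\phi$. When $t\le\zeta$ and $X_t\notin B_j^*$, we have $|X_t-z|\ge(\Gamma-2)2^{-j}$. Then $\log Y_t\ge v_j+3$, provided $\Gamma$ is large.

The step function equal to $\log Y_{\sigma_i}$ on $[\sigma_i,\sigma_{i+1})$, and to $\log Y_\zeta$ at $\zeta$, stays within one of $\log Y$. It thus crosses $[v_j+1,v_j+2]$ at least $N(B_j)$ times. These intervals have bounded overlap, and the step function has total variation $\sum_i|\Delta_i|$. Consequently
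$$\sum_{j=j_0}^qN(B_j)\le CAq$$
for all large $q$. Any integer $N_0>CA$ has the required property. ∎

### 6.2 Opening a gap

Let $F_B$ be the event that $N(B)\le N_0$ and $I\setminus\overline{B^*}\subset\mathcal R_\zeta$.

**Lemma 6.2.** $\sum_B\mathbb PF_B<\infty$.

*Proof.* Let $\mathcal G_B$ be generated by the path segments before and between the visits to $B$. Each segment includes its endpoints and is timed from its own start. Visits take place inside $B^*\subset I$, so $N(B)$ and $F_B$ are $\mathcal G_B$-measurable. By the strong Markov property, the visits are independent given $\mathcal G_B$. Each has the law of $X$ started at its entrance point, stopped on leaving $B^*$, and conditioned on its exit point.

Rescale so that $B=[-\frac12,\frac12]$ and $B^*=(-\Gamma,\Gamma)$. Put $\kappa=1/(6N_0+3)$. Divide $B$ into $2N_0+1$ equal closed intervals. On $F_B$, one of them contains none of the first $N(B)$ entrance points. Let $G$ be the middle third of the first such interval. It has length $\kappa$, and is at distance at least $\kappa$ from those points.

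Consider a visit from such a point $x$, with exit point $w>\Gamma$. It avoids $G$ if it first leaves $(x-\kappa/2,x+\kappa/2)$ by a jump into $[2,3]$, and then leaves $(1,\Gamma)$ at $w$. By (6.2), the first step has probability at least $c$. Also by (6.2), for $y\in[2,3]$,
$$\frac{H_{1,\Gamma}(y,w)}{H_{-\Gamma,\Gamma}(x,w)}=\Big(\frac{\Gamma-y}{\Gamma-x}\Big)^{\alpha p}\Big(\frac{(y-1)(w+\Gamma)}{(x+\Gamma)(w-1)}\Big)^{\alpha(1-p)}\frac{w-x}{w-y}\ge c,$$
uniformly in $x$, $y$ and $w$. So the visit avoids $G$ with conditional probability at least some $c_3>0$. The same holds for $w<-\Gamma$, using a downward jump.

Return to the original scale. Let $F_B'$ be the event that $F_B$ occurs and $B\setminus\mathcal R_\zeta$ contains an open interval of length $\kappa|B|$. We have shown that
$$\mathbb PF_B'\ge c_3^{N_0}\,\mathbb PF_B .$$
On $F_B'$, the set $I\setminus\mathcal R_\zeta$ meets $B$ and has diameter between $\kappa|B|$ and $2\Gamma|B|$. For a given path, this leaves a bounded number of choices for the length of $B$, and then for its position. Thus $\sum_B\mathbf 1_{F_B'}$ is bounded by a constant, and the lemma follows. ∎

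### 6.3 Proofs of Theorem 2.2 and Corollary 2.2

*Proof of Theorem 2.2.* The set $\{\mathcal L>0\}$ is open and contained in $\mathcal R_1$. Only the reverse inclusion is in question.

Suppose $X$ has jumps of both signs. If $I\subset\mathcal R_\zeta$ and $\mathcal L_\zeta$ has a zero in $\operatorname{int}I$, then infinitely many $F_B$ occur, by Lemma 6.1. By Lemma 6.2 and Borel–Cantelli, this has probability zero. The conclusion holds simultaneously for all rational $s$ and all $I$ with rational endpoints.

Now suppose $\mathcal L(z_0)=0$ for some $z_0\in\operatorname{int}\mathcal R_1$. Since $\mathcal L(X_1)>0$, there is a rational $I\subset\mathcal R_1$ with $z_0\in\operatorname{int}I$ and $X_1\notin I$. Almost surely $X$ is continuous at time 1, so it stays at a positive distance from $I$ during a neighbourhood of that time. For some rational $s$, $\zeta$ lies in this neighbourhood. Then $I\subset\mathcal R_\zeta$ and $\mathcal L_\zeta(z_0)=0$, which has just been excluded.

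Suppose instead that $X$ has no upward jumps; the remaining case follows by reflection. Then $\mathbb P\{X_1>0\}=1/\alpha>1/2$. Bertoin (1994) proved that a strictly stable process with $\mathbb P\{X_1>0\}>1/2$ almost surely has increase times. These are times $t>0$ such that $X_v\le X_t\le X_{v'}$ for all $v\le t\le v'$ near $t$.

So some rational time interval has, with positive probability, an interior time at which these inequalities hold over the whole interval. By scaling and stationarity of increments, the same is true of $[0,1]$. Let $t$ be such a time, and put $z_0=X_t$.

The function $\mathcal L_t$ vanishes above $z_0$, and $\mathcal L_1-\mathcal L_t$ vanishes below $z_0$. By continuity, $\mathcal L(z_0)=0$. Since $\mathcal L$ is positive at $0$ and at $X_1$, we have $0<z_0<X_1$. As there are no upward jumps, $[0,X_1]\subset\mathcal R_1$. Hence $z_0$ is an interior zero. ∎

*Proof of Corollary 2.2.* By Skorokhod's representation, we may assume that the joint convergence in (2.1) is almost sure. The sets $\{x_t/d_n:t\le n\}$ then converge to $\mathcal R_1$ in the Hausdorff metric.

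Suppose $X$ has jumps of both signs, and fix $\varepsilon$. Consider a path on which no $\gamma>0$ makes $D_n(\varepsilon,\gamma)$ hold for all large $n$. Along a subsequence there are $\gamma_n\to0$ and points $z_n$ with two properties. First, $\widehat{\mathcal L}_n(z_n)<\gamma_n$. Second, every subinterval of $[z_n-\varepsilon,z_n+\varepsilon]$ of length $\gamma_n$ contains a rescaled observation. The $z_n$ are therefore bounded, and any limit point is a zero of $\mathcal L$ in $\operatorname{int}\mathcal R_1$. By Theorem 2.2, such paths have probability zero. Since $D_n(\varepsilon,\gamma)$ grows as $\gamma$ decreases, the limit in the corollary equals one.

If the jumps have one sign, Theorem 2.2 gives an $\varepsilon>0$ for which, with positive probability, some zero $z_0$ has $[z_0-\varepsilon,z_0+\varepsilon]\subset\mathcal R_1$. On that event, for every $\gamma>0$, the point $d_nz_0$ violates $D_n(\varepsilon,\gamma)$ for all large $n$. ∎

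## References

Andriopoulos, G., D. A. Croydon, V. Margarint and L. Ménard (2024): "On the cover time of Brownian motion on the Brownian continuum random tree," arXiv preprint.

Barlow, M. T. (1988): "Necessary and sufficient conditions for the continuity of local time of Lévy processes," *Annals of Probability*, 16.

Belkin, B. (1970): "A limit theorem for conditioned recurrent random walk attracted to a stable law," *Annals of Mathematical Statistics*, 41.

Bertoin, J. (1994): "Increase of stable processes," *Journal of Theoretical Probability*, 7.

Boylan, E. S. (1964): "Local times for a class of Markoff processes," *Illinois Journal of Mathematics*, 8.

Burton, R. M., and M. Keane (1989): "Density and uniqueness in percolation," *Communications in Mathematical Physics*, 121.

Chan, N., and Q. Wang (2014): "Uniform convergence for nonparametric estimators with nonstationary data," *Econometric Theory*, 30.

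Croydon, D. A. (2015): "Moduli of continuity of local times of random walks on graphs in terms of the resistance metric," *Transactions of the London Mathematical Society*, 2.

Duffy, J. A. (2015): "Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression," arXiv:1505.01787.

Duffy, J. A. (2016): "A uniform law for convergence to the local times of linear fractional stable motions," *Annals of Applied Probability*, 26.

Dvoretzky, A., and P. Erdős (1951): "Some problems on random walk in space," *Proceedings of the Second Berkeley Symposium*.

Gaïffas, S. (2009): "Uniform estimation of a signal based on inhomogeneous data," *Statistica Sinica*, 19.

Gao, J., S. Kanaya, D. Li and D. Tjøstheim (2015): "Uniform consistency for nonparametric estimators in null recurrent time series," *Econometric Theory*, 31.

Ibragimov, I. A., and Yu. V. Linnik (1971): *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

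Major, P. (1988): "On the set visited once by a random walk," *Probability Theory and Related Fields*, 77.

Port, S. C., and C. J. Stone (1967): "Hitting time and hitting places for non-lattice recurrent random walks," *Journal of Mathematics and Mechanics*, 17.

Ray, D. (1963): "Sojourn times of diffusion processes," *Illinois Journal of Mathematics*, 7.

Rogozin, B. A. (1972): "The distribution of the first hit for stable and asymptotically stable walks on an interval," *Theory of Probability and Its Applications*, 17.

Stone, C. J. (1982): "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10.

Tsukada, H. (2019): "Tanaka formula for strictly stable processes," *Probability and Mathematical Statistics*, 39.

Wang, Q., and N. Chan (2014): "Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression," *Bernoulli*, 20.
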